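# Near-optimal subspace Newton for non-convex optimization with a fixed number of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a non-convex function of $n$ variables when each oracle call reveals the gradient and Hessian on only $\tau$ coordinates. Zhao, Lucchi and Doikov (2025) proved that cubic regularized subspace Newton needs $O(\varepsilon^{-2})$ iterations for fixed $\tau<n$, and that it reaches second-order stationary points if $\tau$ may grow to $n$. For every fixed $\tau$, we give a method that finds a second-order stationary point with
$$\tilde O\Big(\frac n\tau\big(\varepsilon^{-3/2}+\sqrt{\ell}\,\varepsilon^{-7/4}\big)\Big)$$
calls and $O(n+\tau^2)$ memory. Here $n\ell$ bounds the sum of the Hessian eigenvalues after the largest $\lfloor\tau/4\rfloor$ are discarded. The Lipschitz constant of the gradient enters only through logarithms. We also prove a lower bound of $\Omega(\frac n\tau\sqrt\ell\,\varepsilon^{-7/4})$ for small $\varepsilon$ and large $n/\tau$. It holds for all randomized algorithms, with adaptively chosen coordinates and unlimited memory.

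## 1 INTRODUCTION

Consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ may be non-convex, its gradient is $L_1$-Lipschitz and its Hessian is $L_2$-Lipschitz. When $n$ is too large for a full Newton step, one can select a set $S$ of $\tau$ coordinates and update
$$x_{k+1}|_S=x_k|_S-\big(\nabla^2f(x_k)|_S+\alpha_kI\big)^{-1}\nabla f(x_k)|_S. \tag{1}$$
Random $S$, with $\alpha_k$ chosen by cubic regularization, gives the SSCN method of Hanzely et al. (2020).

Put $m=n/\tau$, and let $\Delta$ bound the initial gap. Zhao, Lucchi and Doikov (2025, Theorem 4.5) showed that SSCN reaches expected gradient norm $\varepsilon$ within
$$O\Big(m^{3/2}\frac{\sqrt{L_2}\,\Delta}{\varepsilon^{3/2}}+m^2\sqrt{n-\tau}\,\frac{L_1\Delta}{\varepsilon^2}\Big) \tag{2}$$
iterations. Their Theorem 4.6 gives the cubic Newton rate to a second-order stationary point, using a variable size $\tau_k$. However, its sampling rule forces $\tau_k=n$ once the previous step is short compared with $\|\nabla^2f(x_k)\|_F/\sqrt n$.

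We keep $\tau$ fixed and retain steps of the form (1), applied to a local quadratic model. We reserve half of each block for selected *pivot* coordinates, and we extrapolate between batches of steps. This gives the following results.

- **Convergence guarantees.** For every $1\le\tau\le n$, we find a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt{L_2\varepsilon}\,I$ in
$$\tilde O\Big(m+m\frac{\sqrt{L_2}\,\Delta}{\varepsilon^{3/2}}+m\frac{\ell^{1/2}L_2^{1/4}\Delta}{\varepsilon^{7/4}}\Big) \tag{3}$$
calls (Theorem 4.1). No assumption beyond those behind (2) is needed.
- **A benefit from Hessian blocks.** The constant $\ell$ is at most $L_1$ and can be arbitrarily smaller. If $\ell\le\sqrt{L_2\varepsilon}$, then $\tilde O(m)$ calls of fixed size make the worst-case progress of a full cubic Newton step.
- **Optimality.** In high dimension, every algorithm needs the last term of (3), up to a constant (Theorem 4.5). For $\ell$-weakly convex objectives, our upper and lower bounds for first-order stationarity differ by a squared logarithm that does not depend on $n$.

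**Table 1.** Oracle calls for $L_2=\Delta=1$ and small $\varepsilon$, with logarithms omitted. "Assembled" means that full derivatives are built from blocks.

| Method | Coordinates | Calls | Order of stationarity | Memory |
|---|---|---|---|---|
| SSCN (Zhao et al., Thm. 4.5) | $\tau$ | $m^{3/2}\varepsilon^{-3/2}+m^2\sqrt{n-\tau}L_1\varepsilon^{-2}$ | first | $n+\tau^2$ |
| SSCN (Zhao et al., Thm. 4.6) | up to $n$ | $\varepsilon^{-3/2}$ | second | up to $n^2$ |
| Assembled acceleration (Carmon et al., 2018) | $\tau$ | $m\sqrt{L_1}\varepsilon^{-7/4}$ | second | $n$ |
| Assembled lazy Newton (Chen et al., 2026) | $\tau\ge2$ | $m^2+m^{4/3}\varepsilon^{-3/2}$ | first | $n^2$ |
| **Theorem 4.1** | $\tau$ | $m\varepsilon^{-3/2}+m\sqrt\ell\,\varepsilon^{-7/4}$ | second | $n+\tau^2$ |
| **Theorem 4.5** (large $m$) | $\tau$ | $\Omega(m\sqrt\ell\,\varepsilon^{-7/4})$ | first | any |

## 2 RELATED WORK

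**Cubic regularization and subspace Newton.** The full-space rate $\varepsilon^{-3/2}$ is due to Nesterov and Polyak (2006). Cartis, Shao and Tansley (2025) retain it with sketches that embed the gradient and the range of the Hessian, which reduces the dimension for low-rank functions. Higuchi, Poirion and Takeda (2025) study a trust-region method with Gaussian sketches. Their second-order guarantee needs an extra condition, such as low Hessian rank. We use coordinate subspaces and allow full rank.

**Acceleration and lazy Hessians.** The rate $\sqrt{L_1}\varepsilon^{-7/4}$ was obtained by Agarwal et al. (2017) and Carmon et al. (2018). Our alternation between curvature steps and regularized Newton steps follows this line of work. We also use accelerated proximal iterations (Lin, Mairal and Harchaoui, 2015) and decreasing shifts (Garber et al., 2016). That a slowly decreasing residual reveals negative curvature was exploited by Royer, O'Neill and Wright (2020).

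The lazy methods of Adil et al. (2025) and Chen et al. (2026) store a full Hessian. Up to logarithms, (3) is at least as good as their assembled bound when $\ell\le m^{2/3}\sqrt{L_2\varepsilon}$.

**Block methods for linear systems.** Determinantal sampling removes large eigenvalues from the rate of coordinate descent (Rodomanov and Kropotov, 2020). Dereziński et al. (2025) obtain accelerated rates governed by an averaged spectral tail. They first apply a randomized Hadamard transform, which a coordinate oracle does not provide. Lok and Rebrova (2025) combine pivots with sampling from the residual diagonal, and our Lemma 4.3 is a version of that idea. Our pivot search is the walk on complements used by Anari, Liu and Vuong (2022).

**Lower bounds.** For gradient oracles, Zhou (2026) proved the deterministic bound $\Omega(\varepsilon^{-7/4})$, and Zhang et al. (2026) extended it to randomized methods. Our hard function uses their chain of quadratic blocks, with the positive forcing and scheduled disclosure of Zhang et al. Information bounds for spiked Gaussian matrices appear in Simchowitz, El Alaoui and Recht (2018). These results neither allow Hessian blocks nor give the factor $n/\tau$. The main new step in our proof shows that the $\tau^2$ adaptively chosen Hessian entries in each call contribute a negligible amount of useful information.

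## 3 ALGORITHM

### 3.1 Notation and setting

Norms are Euclidean or spectral, and eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $v|_S$ for a subvector and $A|_S$ for a principal submatrix. A **call** takes $x\in\mathbb R^n$ and $S\subseteq[n]$ with $|S|\le\tau$, and returns
$$f(x),\qquad \nabla f(x)|_S,\qquad \nabla^2f(x)|_S .$$
This is the information that defines the model in one SSCN iteration.

**Assumption 3.1.** The gradient of $f$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

Fix numbers $\ell,\sigma\in[0,L_1]$ such that, for all $x$,
$$\frac1n\sum_{i>\lfloor\tau/4\rfloor}\lambda_i(\nabla^2f(x))\le\ell,\qquad \nabla^2f(x)\succeq-\sigma I. \tag{4}$$
This is no restriction, since $\ell=\sigma=L_1$ always qualifies.

Given a curvature scale $\gamma>0$ and a failure probability $\delta\in(0,1)$, define
$$\rho=\frac\gamma{L_2},\quad D=\frac{\gamma\rho^2}{12},\quad N=1+\frac\Delta D,\quad \chi=2+\frac{L_1}\gamma,\quad s_*=2\ell+8\gamma .$$
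Let $j_0$ be the least integer $j\ge0$ with $2^js_*\ge2\sigma$. Then $j_0\le\log_2\chi$, and $j_0=0$ if $\sigma\le\ell$. Finally, put
$$\delta'=\frac{\delta}{3N(j_0+2)},\qquad k=\lfloor\tau/2\rfloor,\qquad q=\tau-k,\qquad \nu=49m .$$

### 3.2 Pivoted subspace Newton with momentum

The method works in rounds. During a round, $x$ is fixed and $H=\nabla^2f(x)$. For a shift $s$ we write $A=H+sI$. There are four components.

**TRY$(u)$.** If $u\ne0$, evaluate $f$ at the two points $x\pm\rho u/\|u\|$. If either value is at most $f(x)-D$, move there and immediately begin a new round.

**PIVOTS$(s)$.** Make at most $\lceil\log_2(1/\delta')\rceil$ attempts of the following form.

1. Draw a uniformly random $k$-subset $P\subset[n]$.
2. Repeat $\lceil2m\ln(8\tau\ln\chi)\rceil$ times: add $q$ uniformly random new coordinates to $P$, then keep a $k$-subset $P'$ of the result with probability proportional to $\det A|_{P'}$.
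3. Compute $d_i=A_{ii}-A_{iP}(A|_P)^{-1}A_{Pi}$ for all $i\notin P$. Return $P$ if $\sum_id_i\le12ns$.

**Block Newton step for $Aw=c$.** Let $S$ consist of $P$ and $q$ independent draws from $[n]\setminus P$, with probabilities proportional to $d_i$. Set
$$w|_S\leftarrow w|_S-(A|_S)^{-1}\Big(\frac{\nabla f(x+hw)-\nabla f(x)}h+sw-c\Big)\Big|_S,\qquad h=\frac{2\eta}{L_2\|w\|^2}. \tag{5}$$
The difference quotient, taken as zero if $w=0$, is within $\eta$ of $Hw$. The step costs two calls.

**PROBE$(s,\mu,b,\zeta)$.** Return $0$ if $b=0$. Otherwise run PIVOTS$(s)$ and set
$$\theta=\sqrt{\mu/s},\quad \beta=\frac{1-\theta}{1+\theta},\quad J=\Big\lceil\frac2\theta\ln\frac{8\chi}{\theta\zeta}\Big\rceil,\quad \xi=\frac{\zeta\theta^2}{6\chi(J+1)},$$
$$t_{\rm in}=\Big\lceil\nu\ln\frac{450\chi^3J}{\theta^2\xi^2\delta'}\Big\rceil,\qquad \eta=\xi\|b\|\sqrt{\frac{\delta'}{2\chi\nu J}} .$$
Start from $w_0=w_{-1}=0$. For $j=0,\dots,J-1$:

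1. Put $y_j=w_j+\beta(w_j-w_{j-1})$.
2. Obtain $w_{j+1}$ from $y_j$ by $t_{\rm in}$ steps (5) for the system $Aw=b+(s-2\mu)y_j$.
3. Run TRY$(w_{j+1}-y_j)$.

Return $w_J$.

> **Algorithm 1.** Start at $x=x_0$ and repeat the following round. Each $b$ is a fresh uniformly random unit vector, and $\zeta_0=\delta'/(2\sqrt n)$.
>
> 1. For $j=j_0,j_0-1,\dots,1$, run PROBE$(2^js_*,\,2^js_*/8,\,b,\,\zeta_0)$.
> 2. Run PROBE$(s_*,\gamma,b,\zeta_0)$.
> 3. Assemble $g=\nabla f(x)$ and let $w=$ PROBE$(s_*,\gamma,-g,(\chi N)^{-1/2})$.
> 4. If $\|w\|\le\rho$, output $x+w$. Otherwise run TRY$(w)$.

The algorithm stops with failure if PIVOTS runs out of attempts, if a block $A|_S$ is not positive definite, or if the TRY in line 4 does not move.

**Cost of one step.** Solving (5) takes $O(\tau^3)$ operations. So does determinantal sampling inside a block (Kulesza and Taskar, 2012). The method therefore uses $O(n+\tau^3)$ operations per call and $O(n+\tau^2)$ memory.

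## 4 CONVERGENCE ANALYSIS

The proofs of all statements in this section are in the appendix.

### 4.1 General convergence rate

**Theorem 4.1.** Let Assumption 3.1 and (4) hold, and let $1\le\tau\le n$. Put $\Lambda=\ln(2\tau\chi N/\delta)$ and $\Lambda_n=\Lambda+\ln n$.

**(a)** Take $\gamma=\min\{\sqrt{L_2\varepsilon/3},\ \varepsilon_H/3\}$. With probability at least $1-\delta$, Algorithm 1 outputs $\hat x$ with
$$\|\nabla f(\hat x)\|\le\varepsilon,\qquad \nabla^2f(\hat x)\succeq-\varepsilon_HI .$$
The number of calls is
$$O\Big(m\Big(1+\frac{L_2^2\Delta}{\gamma^3}\Big)\Big(1+j_0+\sqrt{\ell/\gamma}\Big)\Lambda_n^2\Big).$$

**(b)** Take $\gamma=\sqrt{L_2\varepsilon/3}$ and omit line 2. With probability at least $1-\delta$, the output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$. The number of calls is
$$O\Big(m\Big(1+\frac{\sqrt{L_2}\,\Delta}{\varepsilon^{3/2}}\Big)\Big[\Big(1+\frac{\ell^{1/2}}{(L_2\varepsilon)^{1/4}}\Big)\Lambda^2+j_0\Lambda_n^2\Big]\Big).$$

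In the usual range $\varepsilon\le\Delta^{2/3}L_2^{1/3}$, part (a) with $\varepsilon_H=\sqrt{L_2\varepsilon}$ gives (3). For $\tau<n$, the arithmetic–geometric mean inequality shows that the expression in (2) is at least
$$m^{7/4}(n-\tau)^{1/4}L_1^{1/2}L_2^{1/4}\Delta\,\varepsilon^{-7/4}.$$
Thus (3) is never worse than (2) in this range, up to logarithms, and it comes with a stronger stationarity guarantee.

### 4.2 What the Hessian blocks contribute

Two examples show the size of $\ell$.

- Any nonnegative upper bound on $\operatorname{tr}\nabla^2f/n$ is a valid $\ell$, even for $\tau=1$.
- Let $f(x)=F(Bx)+\sum_i\psi(x_i)$, where $B$ has at most $\tau/4$ rows. By Weyl's inequality, $\ell=\max\{0,\sup\psi''\}$ is valid, whatever the conditioning of $B$. For the logistic loss with the regularizer $\psi(t)=\lambda t^2/(1+t^2)$ used by Zhao et al., this gives $\ell=2\lambda$ and $\sigma=\lambda/2$.

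Three lemmas explain why this constant governs the rate. Call a shift $s$ **admissible** if $s\ge s_*$ and $H\succeq-\frac s2I$. In that case
$$\tfrac s2I\preceq A\preceq\chi\tfrac s2I,\qquad \sum_{i>\lfloor\tau/4\rfloor}\lambda_i(A)\le\tfrac32ns. \tag{6}$$

First, the pivots absorb the large eigenvalues.

**Lemma 4.2.** For admissible $s$, each attempt of PIVOTS$(s)$ succeeds with probability at least $1/2$.

With these pivots, $O(m)$ block steps reduce the error by a constant factor, independently of $L_1$.

**Lemma 4.3.** Let $s$ be admissible and $\sum_id_i\le12ns$. If $w'$ results from $t$ steps (5) started at $w$, then
$$\mathbb E\|Aw'-c\|^2\le\chi\big(e^{-t/\nu}\|Aw-c\|^2+\nu\eta^2\big).$$

Momentum then passes from the shift $s$ to the smaller shift $2\mu$, even when $H+2\mu I$ is indefinite.

**Lemma 4.4.** Let $\gamma\le\mu\le s/8$ and $0<\zeta\le1$. PROBE$(s,\mu,b,\zeta)$ makes $O\big(\frac m\theta\ln^2\frac{\tau\chi}{\theta\zeta\delta'}\big)$ calls. If $s$ is admissible, then outside an event of probability $2\delta'$, either some TRY moves, or both of the following hold:

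1. The returned $w$ satisfies $\|b-(H+2\mu I)w\|\le\zeta\|b\|$.
2. Every unit eigenvector $v$ of $H$ with eigenvalue at most $-2\mu$ satisfies $|\langle v,b\rangle|\le2\zeta\|b\|$.

### 4.3 A lower bound for all sampling schemes

A call returns about $\tau^2$ numbers, so one might hope to improve the factor $n/\tau$ or the exponent $7/4$. In high dimension neither is possible.

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following property. Suppose that
$$N_\varepsilon:=\sqrt{L_2}\,\Delta\,\varepsilon^{-3/2}\ge C,\qquad \ell\ge C\sqrt{L_2\varepsilon}\,\ln^2N_\varepsilon .$$
Then there is $m_0=m_0(\ell,L_2,\Delta,\varepsilon)$ such that the following holds for all $n,\tau$ with $n/\tau\ge m_0$. For every randomized algorithm that makes at most
$$c\,\frac n\tau\,\frac{\ell^{1/2}L_2^{1/4}\Delta}{\varepsilon^{7/4}}$$
calls, there is an $f$ on which its output has gradient norm above $\varepsilon$ with probability at least $1/2$. This $f$ satisfies Assumption 3.1 and (4) with $L_1=\sigma=\ell$.

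Both hypotheses hold for all small $\varepsilon$. On the class with $\sigma=\ell$ and any $L_1\ge\ell$, we have $j_0=0$. Theorems 4.1(b) and 4.5 then agree up to the factor $\Lambda^2$, which is independent of $n$.

## 5 LIMITATIONS

The threshold $m_0$ is not quantified. Some threshold is necessary, because assembled lazy Hessians beat the lower bound when $m$ is fixed, $\tau\ge2$ and $\varepsilon\to0$. Since $m_0$ may be very large, Theorem 4.5 does not exclude a better exponent of $\varepsilon$ at the price of extra powers of $\ln n$. It also leaves open the best dependence on $m$ when $\ell\ll\sqrt{L_2\varepsilon}$.

The algorithm needs upper bounds on the problem constants, and its finite differences are analyzed in exact arithmetic. We report no experiments.

## 6 CONCLUSION

Second-order stationarity does not require growing subspaces. With a fixed block size, pivots and momentum lower the exponent from $2$ to $7/4$, reduce the dimension factor to $n/\tau$, and replace $L_1$ by an averaged spectral tail. For weakly convex objectives in high dimension, the resulting first-order complexity is optimal up to logarithms.

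# APPENDIX

## A PROOFS OF THE AUXILIARY LEMMAS

### A.1 Pivot selection: proof of Lemma 4.2

If $k=0$, then $\sum_id_i=\operatorname{tr}A\le\frac32ns$ by (6). Assume $k\ge1$, and let $\pi(P)\propto\det A|_P$ on $k$-subsets.

*Quality under $\pi$.* This computation is due to Guruswami and Sinop (2012). Let $e_j$ be the $j$th elementary symmetric polynomial in the eigenvalues of $A$. Since $d_i=\det A|_{P\cup\{i\}}/\det A|_P$,
$$\mathbb E_\pi\sum_id_i=(k+1)\frac{e_{k+1}}{e_k}.$$
Put $k_0=\lfloor\tau/4\rfloor=\lfloor k/2\rfloor$. Every $(k+1)$-subset of $[n]$ has at least $k+1-k_0$ elements above $k_0$, so
$$(k+1-k_0)e_{k+1}\le e_k\sum_{i>k_0}\lambda_i(A).$$
By (6), the expectation is at most $3ns$. Hence $\sum_id_i\le12ns$ with $\pi$-probability at least $3/4$.

*Mixing.* We use two published facts.

- For $B\succ0$, the law proportional to $\det B|_Q$ on subsets $Q$ of a fixed size is strongly Rayleigh (Anari, Oveis Gharan and Rezaei, 2016), and hence strongly log-concave.
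- Let $\pi'$ be a strongly log-concave law on $p$-subsets. Deleting $q\le p$ uniformly random elements, under both an arbitrary law and $\pi'$, multiplies their KL divergence by at most $1-q/p$. This is Lemma 11 of Cryan, Guo and Mousa (2021), iterated. The case $q=p$ is trivial.

We have $\det A|_P=\det A\cdot\det(A^{-1}|_{P^c})$, so both facts apply to the law of $P^c$, with $p=n-k$. Adding coordinates to $P$ deletes them from $P^c$. The subsequent determinantal draw maps the image of $\pi$ back to $\pi$, and it cannot increase the divergence. Each exchange therefore contracts the divergence from $\pi$ by a factor $1-q/(n-k)\le e^{-1/(2m)}$.

By (6), any two $k\times k$ principal minors have ratio at most $\chi^k$. The uniform start thus has divergence at most $k\ln\chi$, and the final divergence is at most $1/8$. By Pinsker's inequality, the total variation distance to $\pi$ is at most $1/4$. The success probability is at least $3/4-1/4$. ∎

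### A.2 Block steps: proof of Lemma 4.3

Write $\|z\|_A^2=z^\top Az$, and let $z=w-A^{-1}c$. Let $Z$ be $(A|_S)^{-1}$ padded with zeros. One step gives
$$z^+=(I-ZA)z-Ze,\qquad \|e\|\le\eta .$$
The matrix $ZA$ is the $A$-orthogonal projector onto the vectors supported on $S$. The two terms are therefore $A$-orthogonal, and for every $y$ supported on $S$,
$$\|z^+\|_A^2=\|(I-ZA)z\|_A^2+e^\top Ze\le\|z-y\|_A^2+2\eta^2/s. \tag{7}$$

For $i\notin P$, let $a_i$ equal $1$ at coordinate $i$, equal $-(A|_P)^{-1}A_{Pi}$ on $P$, and vanish elsewhere. Then $\|a_i\|_A^2=d_i$. Let $i_1,\dots,i_q$ be the sampled coordinates, let $p_i=d_i/\sum_jd_j$, and define
$$\hat z=\Big(z-\sum_{i\notin P}z_ia_i\Big)+\frac1q\sum_{j=1}^q\frac{z_{i_j}}{p_{i_j}}a_{i_j}.$$
The bracket is supported on $P$, so $\hat z$ is supported on $S$. Moreover $\mathbb E\hat z=z$, and
$$\mathbb E\|\hat z\|_A^2\le\|z\|_A^2+\frac{\sum_id_i}q\|z\|^2\le(1+48m)\|z\|_A^2\le\nu\|z\|_A^2 .$$
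Taking $y=\hat z/\nu$ in (7) yields
$$\mathbb E\|z^+\|_A^2\le(1-1/\nu)\|z\|_A^2+2\eta^2/s .$$
Iterate this, and use $\frac s2\|z\|_A^2\le\|Az\|^2\le\chi\frac s2\|z\|_A^2$. ∎

### A.3 Momentum: proof of Lemma 4.4

The call count follows from the parameter choices, since computing all the $d_i$ takes $O(m)$ calls. By homogeneity, assume $\|b\|=1$. By Lemma 4.2, PIVOTS fails with probability at most $\delta'$. We condition on its success.

*Unsuccessful tests.* Suppose $u\ne0$ and $u^\top Hu\le-\frac\gamma2\|u\|^2$. For one choice of sign, Taylor's bound gives
$$f(x\pm\rho u/\|u\|)\le f(x)-\frac{\gamma\rho^2}4+\frac{L_2\rho^3}6=f(x)-D, \tag{8}$$
so TRY$(u)$ moves.

Let $\Pi$ be the spectral projector of $H$ onto the eigenvalues at least $-\mu$. If TRY$(u)$ does not move, then
$$-\tfrac\mu2\|u\|^2\le u^\top Hu\le-\mu\|u\|^2+(L_1+\mu)\|\Pi u\|^2 .$$
Since $2(1+L_1/\mu)\le\chi^2$, this implies
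$$\|u\|\le\chi\|\Pi u\|. \tag{9}$$

*Residuals.* Define
$$r_j=b-(H+2\mu I)w_j,\qquad e_j=Aw_{j+1}-b-(s-2\mu)y_j,\qquad T=(s-2\mu)A^{-1}.$$
Then $r_0=r_{-1}=b$, and substitution gives
$$r_{j+1}=T\big(r_j+\beta(r_j-r_{j-1})\big)-(I-T)e_j, \tag{10}$$
$$r_{j+1}+e_j=(s-2\mu)(w_{j+1}-y_j). \tag{11}$$
The eigenvalues of $T$ lie in $(0,2)$, so $\|I-T\|\le1$.

On the range of $\Pi$, each eigenvalue $t$ of $T$ satisfies $t\le1-\theta^2=4\beta/(1+\beta)^2$. The roots $z_1,z_2$ of $z^2-t(1+\beta)z+t\beta$ are therefore conjugate, with modulus $\sqrt{t\beta}\le1-\theta$. Put
$$G_j=\sum_{i=0}^jz_1^iz_2^{j-i},\qquad G_{-1}=0,$$
so that $|G_j|\le(j+1)(1-\theta)^j$. In this eigenspace, the solution $r_j$ of (10) multiplies $b$ by $G_j-t\beta G_{j-1}$, and it multiplies $-(I-T)e_i$ by $G_{j-1-i}$.

Suppose that $\|e_i\|\le\xi$ for all $i<j$ and that no TRY has moved. Then
$$\|\Pi r_j\|\le(2j+1)(1-\theta)^j+\frac\xi{\theta^2}\le\frac4\theta e^{-\theta j/2}+\frac\xi{\theta^2}.$$
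For $j\ge1$, (9) and (11) give $\|r_j\|\le\chi(\|\Pi r_j\|+\xi)+\xi$. Hence
$$\|r_j\|\le\frac{4\chi}\theta e^{-\theta j/2}+\frac\zeta2\le\frac{5\chi}\theta, \tag{12}$$
and this also holds for $j=0$.

The next inner solve starts with residual norm $\|r_j+\beta(r_j-r_{j-1})\|\le15\chi/\theta$. By Lemma 4.3, the conditional expectation of $\|e_j\|^2$ is at most $\xi^2\delta'/J$. Markov's inequality and induction show that, outside an event of probability $\delta'$, all errors have norm at most $\xi$. If no TRY moves, (12) with $j=J$ proves claim 1.

*Negative eigenvalues.* Let $v$ be as in claim 2, and put $a_j=\langle v,r_j\rangle$. The corresponding eigenvalue of $T$ is at least $1$. Suppose, after a change of sign if necessary, that $a_0>2\zeta$.

We show by induction that $a_j-a_{j-1}\ge-\xi/\theta$ for $0\le j\le J$. This holds for $j=0$. If it holds up to $j$, then
$$a_j+\beta(a_j-a_{j-1})\ge a_0-(j+1)\xi/\theta>0 .$$
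So (10) and $\beta\le1-\theta$ give
$$a_{j+1}-a_j\ge\beta(a_j-a_{j-1})-\xi\ge-\xi/\theta .$$
Therefore $a_J\ge a_0-J\xi/\theta>\zeta$, which contradicts claim 1. ∎

## B CONVERGENCE WITH A FIXED BLOCK SIZE

**Proof of Theorem 4.1.** Every move decreases $f$ by at least $D$. There are thus at most $N$ rounds, each with at most $j_0+2$ probes.

For a fixed unit vector $v$ and a uniformly random unit vector $b$,
$$\Pr\big(|\langle v,b\rangle|\le\delta'/\sqrt n\big)\le\delta'.$$
In each probe with random $b$, apply this to a bottom eigenvector of $H$ chosen before $b$ is drawn. We exclude these events, together with the exceptional event of Lemma 4.4 for each probe with an admissible shift. The total excluded probability is at most $3N(j_0+2)\delta'=\delta$.

*Admissibility.* By claim 2 of Lemma 4.4, a probe with admissible shift and random $b$ that ends without a move now implies $H\succ-2\mu I$. The shift $2^{j_0}s_*$ is admissible by (4). A completed probe in line 1 with shift $s$ gives $H\succ-\frac s4I$, so $s/2$ is admissible. Hence every shift used is admissible. If line 2 is completed, then also $H\succ-2\gamma I$.

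*The Newton direction.* We have $\|g\|^2\le2L_1\Delta\le\chi N(\gamma\rho)^2/6$. With $B=H+2\gamma I$, the vector returned in line 3 therefore satisfies
$$\|g+Bw\|\le\gamma\rho/2 .$$

If $\|w\|\le\rho$, then
$$\|\nabla f(x+w)\|\le\frac{\gamma\rho}2+2\gamma\rho+\frac{L_2\rho^2}2=\frac{3\gamma^2}{L_2}\le\varepsilon .$$
In part (a) we also have $\nabla^2f(x+w)\succeq-(2\gamma+L_2\rho)I\succeq-\varepsilon_HI$. The output is thus correct.

If $\|w\|>\rho$, put $d=\rho w/\|w\|$. When $d^\top Bd<0$, TRY$(w)$ moves by (8). Otherwise,
$$\langle g,d\rangle+\tfrac12d^\top Hd\le-\frac{\|w\|}\rho d^\top Bd+\frac{\gamma\rho^2}2+\tfrac12d^\top Bd-\gamma\rho^2\le-\frac{\gamma\rho^2}2 .$$
Then $f(x+d)\le f(x)-\gamma\rho^2/3$, and TRY$(w)$ again moves.

*Cost.* In line 1 we have $\theta^{-2}=8$. In lines 2 and 3 we have $\theta^{-2}=8+2\ell/\gamma\le4\chi$. By Lemma 4.4, the three lines cost, respectively,
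$$O(mj_0\Lambda_n^2),\qquad O\big(m(1+\sqrt{\ell/\gamma})\Lambda_n^2\big),\qquad O\big(m(1+\sqrt{\ell/\gamma})\Lambda^2\big)$$
calls. Multiplying by $N$ gives both bounds. ∎

## C PROOF OF THE LOWER BOUND

The auxiliary notation in this appendix is local. Fix an even integer $J$ and an integer $T$ above a sufficiently large absolute constant. We write $o(1)$ for a quantity that tends to zero as $m\to\infty$ with $J,T$ fixed, uniformly in $\tau$ and in the algorithm. We write $o(n)$ for $n\cdot o(1)$. Note that $n\ge m$.

### C.1 The hard function

Let $\Gamma$ be the adjacency matrix of $T$ disjoint paths, the $l$th on the vertices $3J(l-1)+1,\dots,3Jl$. Let $U$ have independent columns $u_1,\dots,u_{3JT}\sim\mathcal N(0,I/n)$. Let $W$ be an independent symmetric matrix with density proportional to $\exp(-n\|W\|_F^2/4)$. Define
$$M=W+U\Gamma U^\top,\qquad A=J^2\big(\tfrac52I-M\big).$$
Let $b_l$ and $c_l$ be $J^{-1/2}$ times the sum of the $u_i$ over the first and the last $J$ vertices of path $l$, respectively.

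Fix three smooth functions:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\varphi$ is nonnegative and nondecreasing, $\varphi'$ has compact support, and $\varphi'=14$ on $[-1,14]$.
- $\omega$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.

With the convention $\psi(\langle c_0,x\rangle)=1$, put
$$f_l(x)=\tfrac12x^\top Ax-\omega(\|x\|/T)\sum_{j=1}^l\psi(\langle c_{j-1},x\rangle)\,\varphi(\langle b_j,x\rangle),\qquad f=f_T .$$

**Lemma C.1.** There is an absolute constant $C_0$ such that, with probability $1-o(1)$, both of the following hold.

1. $\nabla f$ is $C_0J^2$-Lipschitz, $\nabla^2f$ is $C_0$-Lipschitz, and $f(0)-\inf f\le C_0T$.
2. If $\|\nabla f(x)\|\le1/400$, then $\|x\|<T$ and $\langle c_T,x\rangle\ge1$.

*Proof.* Put $R=(\frac52I-W)^{-1}$. The semicircle law and convergence of the extreme eigenvalues (Anderson, Guionnet and Zeitouni, 2010) give $\|W\|\to2$ and $\operatorname{tr}R/n\to\frac12$ in probability. Since $U$ is independent of $W$, we also have $U^\top U\to I$ and $U^\top RU\to\frac12I$.

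Write
$$\tfrac52I-M=R^{-1/2}\big(I-R^{1/2}U\Gamma U^\top R^{1/2}\big)R^{-1/2}.$$
We have $1-\|\Gamma\|/2=1-\cos\frac\pi{3J+1}\ge\frac1{8J^2}$. Hence $\frac1{20}I\preceq A\preceq7J^2I$ with probability $1-o(1)$. By the Woodbury identity,
$$U^\top A^{-1}U\to J^{-2}(2I-\Gamma)^{-1}.$$

Within one path, the $(i,j)$ entry of $(2I-\Gamma)^{-1}$ is $i(3J+1-j)/(3J+1)$ for $i\le j$. Consequently,
$$b_l^\top A^{-1}c_l\to\frac{(J+1)^2}{4J(3J+1)}>\frac1{12}.$$
The same formula shows that the limits of $b_l^\top A^{-1}b_l$ and $c_l^\top A^{-1}c_l$ are at least this large and are less than $1$. The corresponding products between different paths tend to zero.

The sum in $f_T$ consists of bounded functions of disjoint pairs among the variables $\langle b_j,x\rangle,\langle c_j,x\rangle$. When $\|U\|\le2$, its value is $O(T)$, its gradient is $O(\sqrt T)$, and its second and third derivatives are $O(1)$. The $j$th derivative of the cutoff is $O(T^{-j})$, so the product obeys the same bounds. This proves claim 1.

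Now suppose $\|\nabla f(x)\|\le1/400$. Then $\|x\|=O(\sqrt T)$, so $\|x\|<T$ and the cutoff is inactive. Thus
$$x=\sum_l\big(\alpha_lA^{-1}b_l+\beta_lA^{-1}c_l\big)+A^{-1}\nabla f(x),$$
where $\alpha_l=\psi(\langle c_{l-1},x\rangle)\varphi'(\langle b_l,x\rangle)$, and all $\alpha_l,\beta_l$ are nonnegative and $O(1)$. The last term has norm at most $1/20$. So both $\langle b_l,x\rangle$ and $\langle c_l,x\rangle$ lie in
$$\Big[\frac{\alpha_l+\beta_l}{12}-0.1,\ \alpha_l+\beta_l+0.1\Big].$$
Suppose $l$ is the first index with $\langle c_l,x\rangle<1$. Then $\alpha_l+\beta_l<13.2$, so $\langle b_l,x\rangle\in[-1,14]$. This forces $\alpha_l=14$, a contradiction. ∎

### C.2 A simulated run

Divide time into $T$ phases of $J/2$ windows each, with $\lfloor m/80\rfloor$ calls per window. There are $\bar w=TJ/2$ windows and $K=\bar w\lfloor m/80\rfloor$ calls in total. Fix a deterministic algorithm that makes fewer than $K$ calls. After padding, regard its output as its $K$th query point.

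In the simulated run, the calls of phase $l$ are answered for $f_l$. If $w$ is the $j$th window of phase $l$, put
$$a(w)=3J(l-1)+J+j,$$
and set $a(0)=0$. At the start of window $w$, disclose all $u_i$ with $i\le a(w)$. These vectors determine the non-quadratic part of $f_l$.

The answer to a call $(x,S)$ is then determined by the entries of $M|_S$ and by at most $\tau+1$ *extra* linear measurements of $M$, namely $x^\top Mx$ and $(Mx)|_S$. Each window has at most $n/40$ extra measurements.

We identify linear measurements with symmetric matrices through the Frobenius inner product. Through the end of window $w$, let

- $\mathcal F_w$ be the record of all disclosed vectors and all measurements,
- $\Omega_w$ be the set of observed entries, as unordered pairs,
- $\mathcal G_w$ be the span of the extra measurement matrices.

For a set $E$ of entries, let $\mathcal C(E)$ be the space of symmetric matrices supported on $E$.

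For a subspace $\mathcal V$ of symmetric matrices with orthonormal basis $(Q_j)$, define
$$\Phi_{\mathcal V}(u)=\sum_j\|Q_ju\|^2 .$$
This does not depend on the basis. It is additive over orthogonal sums, and hence monotone in $\mathcal V$. The matrix $\sum_jQ_j^2$ has trace $\dim\mathcal V$, and it equals $\frac{n+1}2I$ for the whole space.

For $\mathcal C(E)$, this matrix is diagonal, with entries at most $n$ and trace $|E|$. Also $\mathbb E\|u_i\|_4^4=3/n$. By Cauchy–Schwarz, every random set $E$, however it depends on $u_i$, satisfies
$$\mathbb E\,\Phi_{\mathcal C(E)}(u_i)\le\sqrt{3\,\mathbb E|E|}. \tag{13}$$

### C.3 Information about the hidden vectors

An observed entry can make an earlier measurement more informative, by cancelling part of it. To control this effect, we charge in advance for the entries that are likely to be observed later. Put $p=m^{-1/(2\bar w)}$, and define backwards in time
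$$E_{\bar w}=\Omega_{\bar w},\qquad E_{w-1}=\{e:\Pr(e\in E_w\mid\mathcal F_{w-1})\ge p\}.$$
Each $E_w$ is $\mathcal F_w$-measurable and contains $\Omega_w$ almost surely. By Markov's inequality,
$$\mathbb E|E_w|\le p^{-\bar w}K\tau^2\le\bar w\,n^2/\sqrt m. \tag{14}$$
Set
$$\mathcal Y_w=\mathcal G_w+\mathcal C(E_w),\qquad \phi_i(w)=\tfrac1n\,\mathbb E\,\Phi_{\mathcal Y_w}(u_i)\le1,$$
with $\phi_0=\phi_{3JT+1}=0$.

**Lemma C.2.** Let $i>a(w)$. Let $B_1,\dots,B_K$ be $\mathcal F_w$-measurable positive semidefinite matrices of trace at most one. Then
$$\mathbb E\max_tu_i^\top B_tu_i\le8\big(\phi_{i-1}(w)+\phi_{i+1}(w)\big)+o(1).$$

*Proof.* Let $u_{-i}$ denote the other columns of $U$. By independence, the mutual information satisfies $I(u_i;\mathcal F_w)\le I(u_i;\mathcal F_w\mid u_{-i})$. Given $u_{-i}$, the matrix $M$ equals $W+u_iv^\top+vu_i^\top$ plus a known matrix, where $v$ is the sum of the columns adjacent to $i$.

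Orthonormalize all measurement matrices in the order in which they occur, discarding the dependent ones. A new unit matrix $Q$ reveals
$$\langle Q,W\rangle+2\langle u_i,Qv\rangle .$$
Given the past and $u_{-i}$, the vector $u_i$ is Gaussian with covariance at most $I/n$. The term $\langle Q,W\rangle$ is independent of it and has law $\mathcal N(0,2/n)$. This measurement therefore carries information at most $\frac12\ln(1+2\|Qv\|^2)\le\|Qv\|^2$.

All measurement matrices lie in $\mathcal Y_w$, so the chain rule gives
$$I(u_i;\mathcal F_w)\le\mathbb E\,\Phi_{\mathcal Y_w}(v)\le2n\big(\phi_{i-1}(w)+\phi_{i+1}(w)\big).$$
For an independent copy $u'$ of $u_i$, we have $\mathbb E\exp(\frac n4u'^\top B_tu')\le\sqrt2$. The Donsker–Varadhan inequality now yields
$$\tfrac n4\,\mathbb E\max_tu_i^\top B_tu_i\le I(u_i;\mathcal F_w)+\ln(2K).$$
Since $K\le\bar wn$, the last term is $o(n)$. ∎

**Lemma C.3.** For all $i$ and $w$, we have $\phi_i(w)\le2^{a(w)-i}+o(1)$.

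*Proof.* Fix $w\ge1$. We add the new entries first and the extra measurements second.

*Entries.* Let $\mathcal C=\mathcal C(E_{w-1}\cup E_w)$. Let $\mathcal Y^\circ$ be the orthogonal complement of $\mathcal C(E_{w-1})$ in $\mathcal Y_{w-1}$. It is $\mathcal F_{w-1}$-measurable and has dimension at most $\bar wn$.

Choose an orthonormal basis $(Q_j)$ of $\mathcal Y^\circ$ whose projections $\Pi_{\mathcal C}Q_j$ are pairwise orthogonal, and let $\sigma_j$ be their norms. If $Q_e$ is the unit matrix of the entry $e$, then
$$\sum_j\sigma_j^2=\sum_{e\in E_w\setminus E_{w-1}}\|\Pi_{\mathcal Y^\circ}Q_e\|_F^2 .$$
The weights on the right are $\mathcal F_{w-1}$-measurable, and their sum over all entries is $\dim\mathcal Y^\circ$. Each $e\notin E_{w-1}$ belongs to $E_w$ with conditional probability below $p$. Hence
$$\mathbb E\sum_j\sigma_j^2\le p\bar wn. \tag{15}$$

Normalize the nonzero matrices $Q_j-\Pi_{\mathcal C}Q_j$ to obtain $Q_j'$. These form an orthonormal basis of the complement of $\mathcal C$ in $\mathcal Y_{w-1}+\mathcal C$, and
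$$\|Q_j'-Q_j\|_F^2=2-2\sqrt{1-\sigma_j^2}\le2\sigma_j^2 .$$
It follows that
$$\Phi_{\mathcal Y_{w-1}+\mathcal C}(u_i)\le\Phi_{\mathcal Y_{w-1}}(u_i)+\Phi_{\mathcal C}(u_i)+3\|u_i\|^2\sum_j\sigma_j .$$
The second term has expectation $o(n)$ by (13) and (14). By Cauchy–Schwarz and (15), the third has expectation $O(\sqrt p\,\bar wn)=o(n)$.

*Extra measurements.* The space $\mathcal Y_{w-1}+\mathcal C+\mathcal G_w$ contains $\mathcal Y_w$. The complement of $\mathcal Y_{w-1}+\mathcal C$ in it is $\mathcal F_w$-measurable and has dimension at most $n/40$. This complement contributes $\frac n{40}u_i^\top Bu_i$ to $\Phi$, for some $B$ as in Lemma C.2. Thus, for $i>a(w)$,
$$\phi_i(w)\le\phi_i(w-1)+\tfrac15\big(\phi_{i-1}(w)+\phi_{i+1}(w)\big)+o(1). \tag{16}$$

*Solving the recursion.* Put $X(w)=\max_i2^{i-a(w)}\phi_i(w)$. By (13) and (14), $X(0)=o(1)$. If the maximum is attained at some $i\le a(w)$, then $X(w)\le1$. Otherwise, (16) and $a(w)\ge a(w-1)+1$ give
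$$X(w)\le\tfrac12X(w-1)+\tfrac15\big(2+\tfrac12\big)X(w)+o(1),$$
that is, $X(w)\le X(w-1)+o(1)$. The numbers of windows and indices are fixed, so $X(w)\le1+o(1)$ throughout and the claim follows. ∎

### C.4 Proof of Theorem 4.5

Call a query $x$ of phase $l$ *early* if $\|x\|\le2T$ and $\langle c_j,x\rangle\ge\frac12$ for some $j\ge l$. By Cauchy–Schwarz, an early query satisfies
$$\sum_i\langle u_i,x/\|x\|\rangle^2\ge\frac1{16T^2},$$
where $i$ runs over the at most $JT$ indices that appear in $c_l,\dots,c_T$.

Let $w$ be the last window of phase $l$. Each of these indices exceeds $a(w)+J/2$. By Lemmas C.2 and C.3, the maximum of each summand over the nonzero queries of the phase has expectation at most $20\cdot2^{-J/2}+o(1)$. Markov's inequality and a sum over the phases give
$$\Pr(\text{some query is early})\le320\,JT^4\,2^{-J/2}+o(1).$$
This is at most $\frac14+o(1)$ when $J\ge C_1\ln T$, for an absolute constant $C_1$.

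Near a query of phase $l$ that is not early, $f_l$ and $f$ coincide. If no query is early, the simulated run is therefore the true run on $f$. Its output then has $\|x\|>2T$ or $\langle c_T,x\rangle<\frac12$. On the event of Lemma C.1, such a point has gradient norm above $1/400$.

These estimates are uniform over deterministic algorithms, so we may average over the seed of a randomized one. For large $m$, some $f$ that satisfies Lemma C.1 therefore defeats the algorithm with probability at least $1/2$.

It remains to rescale. Put
$$\tilde f(x)=400\,\varepsilon\,h\,f(x/h),\qquad h=\sqrt{400C_0\varepsilon/L_2}.$$
Calls to $\tilde f$ and to $f$ simulate each other, and gradient norm $\varepsilon$ for $\tilde f$ corresponds to $1/400$ for $f$. The Hessian of $\tilde f$ is $L_2$-Lipschitz, its gradient is $20J^2\sqrt{C_0L_2\varepsilon}$-Lipschitz, and its gap at the origin is at most $8000\,C_0^{3/2}T\varepsilon^{3/2}/\sqrt{L_2}$.

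Choose the largest even $J$ and the largest $T$ for which the last two quantities are at most $\ell$ and $\Delta$. Then (4) holds with $\sigma=\ell$, and
$$J=\Theta\big(\ell^{1/2}(L_2\varepsilon)^{-1/4}\big),\qquad T=\Theta(N_\varepsilon).$$
If $C$ is large enough, the hypotheses of the theorem ensure that $T$ is large and that $J\ge C_1\ln T$. The argument above then applies to every algorithm that makes fewer than
$$K=\frac{TJ}2\Big\lfloor\frac m{80}\Big\rfloor=\Theta\Big(\frac n\tau\,\frac{\ell^{1/2}L_2^{1/4}\Delta}{\varepsilon^{7/4}}\Big)$$
calls. ∎
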